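# The Price of Noisy Obstacle Positions in Online Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snyder et al. (2023) give an $\tilde O(\sqrt T)$ regret bound for a robot that maximizes its squared distance to the nearest obstacle and sees obstacles exactly. We ask what remains of this bound when reported positions carry independent Gaussian noise of fixed, known variance and the true reward is not revealed. The plant is fixed, stable and linear, its inputs are bounded, and its penalties do not outweigh the avoidance term. At each step, up to $k$ point obstacles are placed obliviously in a fixed, sufficiently large ball. With one obstacle, the square-root rate survives. For any fixed $\varepsilon>0$ and $2\le k\le(\log T)^{1-\varepsilon}$, the minimax regret is
$$\Theta\!\left(T\sqrt k\,\frac{\log\log T}{\log T}\right).$$
For every $k\ge2$ it equals $T\min\{1,\sqrt k/\log T\}$ up to a factor $(\log T)^{o(1)}$. Sublinear regret is achievable for $k\le(\log T)^{2-\varepsilon}$ and impossible for $k\ge(\log T)^{2+\varepsilon}$. The lower bounds hold for every controller, whatever its running time.

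## 1 Introduction

Regret minimization lets a robot avoid obstacles without a statistical model of its surroundings. In the formulation of Snyder et al. [1], the robot evaluates each candidate policy in hindsight against the obstacles it has seen, and competes with the best one. Their analysis takes the observed positions to be exact. Their quadruped obtains them from LIDAR, and they offer its performance as evidence of robustness to sensor noise. We ask how far the regret guarantee itself extends to a noisy sensor.

One might expect zero-mean noise to average out. It does for a single obstacle, since the squared distance is then a polynomial and can be debiased. With two or more, the reward depends on which obstacle is nearest. The robot must then estimate the time average of a nonsmooth function from one noisy look at each scene.

**Statement of Contributions.** Our results concern a fixed stable linear plant and a fixed noise level. The lower bounds also require that sidestepping an obstacle be worth its cost, and that obstacles may be placed in a large enough ball (Assumption 1).

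1. We show that two obstacles raise the minimax regret from $\tilde O(\sqrt T)$ to $\Theta(T\log\log T/\log T)$.
2. We determine the dependence on the number of obstacles. It is $\sqrt k$, up to constants when $k\le(\log T)^{1-\varepsilon}$, and up to a factor $(\log T)^{o(1)}$ until the regret becomes linear at $k=(\log T)^{2+o(1)}$.
3. As a tool, we show that the best degree-$D$ polynomial approximation to the minimum of $k\ge2$ numbers in $[0,1]$ has error $\Theta(\sqrt k/D)$ for $D\ge\sqrt k$.

## 2 Related Work

**Online learning for control.** Regret against disturbance-action policies was introduced by Agarwal et al. [2] and extended to nonconvex quadratic objectives by Ghai et al. [3]. Later work allows noisy state measurements [4] and broader comparator classes [5]. In these works and in [1], the cost function is revealed exactly. Here the state is exact and the cost function is noisy. We know of no earlier regret bound for obstacle avoidance in that setting.

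Cesa-Bianchi et al. [6] study online learning from noisy data through unbiased estimates, and Aggarwal [7] uses moment matching for online learning with noisy constraint values. Our controller limits its switching with the coupling idea of Geulen et al. [8].

**Estimating nonsmooth functionals.** The closest earlier results are those of Lepski, Nemirovski and Spokoiny [9] and of Cai and Low [10]. The latter show that the average absolute value of $T$ bounded Gaussian means can be estimated to accuracy $\Theta(\log\log T/\log T)$ and no better. We use their method of polynomial approximation and moment matching, whose underlying duality is developed in [11]. Our case $k=2$ is essentially their result transferred to control. The new content is the behavior as $k$ grows.

Noisy population recovery [12, 13] is a discrete relative of our problem. There, estimating the probability of the all-zero $k$-bit string to constant accuracy takes $\exp(\Theta(k^{1/3}))$ samples. This would suggest a threshold at $k\approx\log^3T$. We show that continuous positions bring it down to $(\log T)^{2+o(1)}$.

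**Approximate degree.** The factor $\sqrt k$ comes from the approximate degree of OR, due to Nisan and Szegedy [14]. Our approximating polynomial is the bounded-error quantum search of Høyer, Mosca and de Wolf [15], rewritten as a polynomial in the spirit of [16]. Bounds of the same shape are known for OR composed with a Boolean function [17] and, up to logarithms, for quantum estimation of a largest eigenphase [18]. We need a version for real inputs without logarithmic losses, and prove it directly.

## 3 Problem Formulation and Preliminaries

As in [1], the state is the deviation from a nominal path, and the input is a correction added to a stabilizing feedback:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad \|u_t\|\le U,\quad\|w_t\|\le W.$$
Here $A$ has spectral radius below one, $d_u\le d_x$, and $U,W>0$. Every reachable state has norm at most $X=(\|B\|U+W)\sum_{i\ge0}\|A^i\|$.

### 3.1 Objective and Sensor

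At step $t$ there are between $1$ and $k$ obstacles $p_t^j$, each of norm at most $\rho$. We use the reward from Algorithm 1 of [1], with $Q,R\succeq0$:
$$r_t=\min_j\|x_t-p_t^j\|^2-\|x_t\|_Q^2-\|u_{t-1}\|_R^2 .$$
After applying $u_{t-1}$, the controller observes $x_t$ and the *report*
$$\hat p_t^j=p_t^j+\sigma Z_t^j,\qquad Z_t^j\sim\mathcal N(0,I)\ \text{independent}.$$
It observes nothing else. In particular, it has no separate measurement of $r_t$.

### 3.2 Regret Framework

The comparator class $\Pi$ consists of the disturbance-action policies
$$u_t=b+\sum_{i=1}^HM^{[i]}w_{t-i},\qquad \|b\|+W\sum_{i=1}^H\|M^{[i]}\|\le U,$$
where $w_t=0$ for $t<0$. We allow any memory $1\le H\le\sqrt T$, which includes the choice $H=O(\log T)$ of [1]. Section 5 treats the Frobenius-norm class used there. Writing $J$ for total reward, define
$$\mathrm{Reg}^*(T,k)=\inf_{\mathcal A}\ \sup_{w,\,p}\Big\{\max_{\pi\in\Pi}J(\pi)-\mathbb E\,J(\mathcal A)\Big\}.$$
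The infimum is over all randomized causal controllers with $\|u_t\|\le U$ that know the parameters of the problem. The supremum is over sequences fixed in advance.

The lower bounds use the following assumption. Put $\lambda=(1+\|I-Q\|)X$.

**Assumption 1.** (i) There is an input $v$ whose steady state $\bar x=(I-A)^{-1}Bv$ satisfies $\|\bar x\|^2>\|\bar x\|_Q^2+\|v\|_R^2$. (ii) $\rho\ge5\lambda$.

Part (i) says that if an obstacle sits on the nominal path, some constant offset earns more than driving into it.

Constants $c,C,T_0>0$ may change from line to line. They may depend on $A,B,Q,R,U,W,\rho,\sigma$ and $\varepsilon$, but never on $T$, $k$ or $H$.

### 3.3 Polynomial Approximation

We use three classical facts.

* **(F1)** [14] A polynomial within $1/3$ of OR on $\{0,1\}^n$ has degree at least $\sqrt{n/6}$.
* **(F2)** (V. Markov; see [19]) If a polynomial of degree at most $D$ is bounded by $1$ on $[-1,1]$, its $l$-th coefficient is at most $D^l/l!$ in absolute value.
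* **(F3)** (Jackson; see [19]) A $1$-Lipschitz function on $[0,1]$ is within $O(1/D)$ of a polynomial of degree $D$.

## 4 Methodology, Algorithm, and Regret Bounds

### 4.1 Intuition

Under Gaussian noise, a bounded polynomial of degree $D$ in the obstacle positions has an unbiased estimate with variance $D^{O(D)}$, provided $k\le D^2$. Over $T$ steps the robot can therefore afford $D\approx\log T/\log\log T$. Its regret per step is then the error of approximating a minimum at that degree.

**Theorem 2 (Approximating the minimum).** *Let $k\ge2$ and $D\ge\sqrt k$. The least uniform error of a polynomial of total degree $D$ approximating $\min_j\theta_j$ on $[0,1]^k$ lies between $c\sqrt k/D$ and $C\sqrt k/D$, for absolute constants $c,C$. The upper bound is attained by a polynomial with values in $[0,1]$ on the cube.*

For the converse, duality gives two distributions of scenes that agree on all polynomials of degree $D$ but have different mean clearance. When $k\ll\log T$, their reports are indistinguishable.

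For larger $k$ this argument fails, because the sensor can average over many obstacles. We repair it with *camouflage*. Most obstacles are placed where they cannot affect the nearest distance, and their distribution cancels the low moments of the few that matter. This costs only a factor $k^{o(1)}$ in the number of obstacles.

### 4.2 Algorithm and Regret Bounds

Let $P$ be the polynomial of Theorem 2 for the current number of obstacles, with $P(\theta)=\theta$ if there is only one. Put $\Lambda=(X+\rho\sqrt{d_x})^2$ and
$$F_x(p)=\Lambda\,P\big(\|x-p^1\|^2/\Lambda,\ \|x-p^2\|^2/\Lambda,\ \dots\big).$$
We regard $F_x$ as a polynomial in the coordinates of $p$, so it accepts complex arguments. With $Z'$ an auxiliary standard Gaussian vector, the estimated reward is
$$\hat r(x,u)=\mathbb E_{Z'}F_x(\hat p+\mathrm i\sigma Z')-\|x\|_Q^2-\|u\|_R^2. \tag{1}$$

> **Algorithm 1: Exponential weights on debiased clearance**
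>
> **Input:** policies $\pi^1,\dots,\pi^N$, degree $D$, rate $\eta$.
> **Initialize:** $q_1$ uniform on $[N]$, and $I_1\sim q_1$.
> **For** $t=1,\dots,T$:
> 1. Apply the input of policy $I_t$. Observe $x_t$ and recover $w_{t-1}$.
> 2. For each $i$, compute the pair $(x_t^i,u_{t-1}^i)$ that running $\pi^i$ from the start would have produced.
> 3. Let $\hat r_t(i)$ be (1) evaluated at this pair and clipped to $[-1/\eta,1/\eta]$.
> 4. Set $q_{t+1}(i)\propto q_t(i)e^{\eta\hat r_t(i)}$. Draw $I_{t+1}$ given $I_t$ from a maximal coupling of $q_t$ and $q_{t+1}$.

**Theorem 3 (Minimax regret with noisy positions).** *Fix $\sigma>0$ and $\varepsilon\in(0,1/2)$. For all $T\ge T_0$ and $k\ge2$:*

*(a)* $\displaystyle \mathrm{Reg}^*(T,k)\le C\,T\min\Big\{1,\ \frac{\sqrt k\,\log\log T}{\log T}\Big\}.$

*(b) Under Assumption 1, if $k\le(\log T)^{1-\varepsilon}$, then* $\displaystyle \mathrm{Reg}^*(T,k)\ge c\,T\,\frac{\sqrt k\,\log\log T}{\log T}.$

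*(c) Under Assumption 1, for every $k\ge2$,* $\displaystyle \mathrm{Reg}^*(T,k)\ge c\,T\min\Big\{1,\ \frac{k^{1/2-\varepsilon}}{\log T}\Big\}.$

Both the noise and a second obstacle are needed for this loss.

**Proposition 4.** *If $\sigma=0$ or $k=1$, then $\mathrm{Reg}^*(T,k)\le C\sqrt{TH\log T}$ for $T\ge T_0$.*

Appendix A proves the lower bounds, and Appendix B the upper bounds.

## 5 Example: Lateral Deviation from a Centerline

Consider the scalar plant $x_{t+1}=ax_t+u_t+w_t$ with $0\le a<1$. It describes lateral motion under proportional feedback. Assumption 1(i) becomes
$$g:=\frac{1-Q}{(1-a)^2}-R>0.$$
For $H=O(\log T)$, $\rho\ge5\lambda$ and fixed $\sigma>0$, the results are as follows.

| Obstacles per step | Minimax regret |
|---|---|
| $k=1$ | $\tilde O(\sqrt T)$ |
| $2\le k\le(\log T)^{1-\varepsilon}$ | $\Theta(T\sqrt k\log\log T/\log T)$ |
| $k=(\log T)^{\alpha}$, $1\le\alpha\le2$ | $T/(\log T)^{1-\alpha/2+o(1)}$ |
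| $k\ge(\log T)^{2+\varepsilon}$ | $\Theta(T)$ |

For this plant the lower bounds need no disturbances. When $w\equiv0$ we have $\sum x_t^2\le(1-a)^{-2}\sum u_t^2$, and hence
$$\sum_t\big[(1-Q)x_t^2-Ru_{t-1}^2\big]\le gU^2T.$$
The constant inputs $\pm U$ attain this bound up to an additive constant. They can therefore serve as the two comparators in the proof of Lemma 5 below.

In [1], the gains, including the bias, lie in a Frobenius ball of radius $D_M$. When $w\equiv0$, that constraint says exactly that $|u_t|\le D_M$. Parts (b) and (c) of Theorem 3, with $U=D_M$, thus hold on this plant for the controller and comparator classes of [1].

## 6 Conclusion and Limitations

Under Assumption 1, the square-root regret of online obstacle avoidance does not survive a fixed amount of Gaussian position noise. With two obstacles, the best controller improves on linear regret by less than a logarithmic factor. With slightly more than $\log^2T$ obstacles, no controller improves on it at all.

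Several limitations remain. For $k>(\log T)^{1-\varepsilon}$, our bounds differ by a factor $(\log T)^{o(1)}$, and we do not know which is closer to the truth. The results are asymptotic in $T$, and the constants depend on $\sigma$. The hard scenes are redrawn at every step and may contain coincident obstacles. The model of [1] permits this, but persistent or well-separated obstacles could be easier, as could direct measurement of the true reward. Finally, Algorithm 1 enumerates a net of policies and is not efficient.

## Appendix A: Full Proof of the Lower Bounds

### A.0 Outline of Proof

1. Reduce regret to distinguishing two distributions of one-dimensional scenes.
2. Bound the polynomial approximation error of the maximum from below, and dualize.
3. Show that the reports are indistinguishable when there are few obstacles.
4. Add camouflage to handle many obstacles.

### A.1 From Scenes to Regret

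A *scene* is a vector $\zeta\in[-1,1]^k$. Put $s=\sigma/\lambda$, and let $Z$ be a standard Gaussian vector.

**Lemma 5.** *Let Assumption 1 hold and let $T\ge T_0$. Suppose two laws $\mu_\pm$ on scenes satisfy*
$$\mathbb E_{\mu_+}\max_j\zeta_j-\mathbb E_{\mu_-}\max_j\zeta_j=\delta>0,$$
*and the two laws of $\zeta+sZ$ are within total variation $3/T^2$. Then $\mathrm{Reg}^*(T,k)\ge c\,\delta T-C$.*

*Proof.* **Comparators.** For an input sequence $u$, let $y_{t+1}=Ay_t+Bu_t$ with $y_0=0$, and define
$$\Phi(u)=\sum_{t=1}^T\big(\|y_t\|^2-\|y_t\|_Q^2-\|u_{t-1}\|_R^2\big).$$
Let $\Phi^*$ be the maximum of $\Phi$ subject to $\|u_t\|\le U$. The constant input $Uv/\|v\|$ shows that $\Phi^*\ge cT$ for large $T$.

Fix an admissible $u^*$ with $\Phi(u^*)\ge\Phi^*-C$, and let $y^*$ be its response. Write $y_t^*=\|y_t^*\|e_t$ with $e_t$ a unit vector. Since $Q,R\succeq0$ and $\|y_t^*\|\le X$,
$$\sum_t\|y_t^*\|\ge\Phi(u^*)/X\ge c_1T$$
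for a constant $c_1>0$.

Let $E=[\,I\ \ 0\,]\in\mathbb R^{d_u\times d_x}$. Take $w_{t-1}=(W/U)E^\top u_t^*$ for $1\le t<T$, and $w_{T-1}=0$. The two policies with $M^{[1]}=\pm(U/W)E$ and all other parameters zero belong to $\Pi$. They play $\pm u_t^*$ for $t\ge1$. By stability, their different input at $t=0$ changes the total reward by at most $C$. (If $u^*$ is constant, we may instead take $w\equiv0$ and the biases $\pm u^*$.)

**Obstacles.** Let $x_t^w$ be the response to the disturbances alone, so that $x_t=x_t^w+y_t$ for every controller. Put $o_t=(I-Q)x_t^w$.

Draw one hidden uniform sign $\kappa$. At each step, independently draw a uniform sign $\xi_t$ and a scene $\zeta_t\sim\mu_{\kappa\xi_t}$. Place the obstacles at
$$p_t^j=o_t+\xi_t\lambda(3-\zeta_{t,j})\,e_t .$$
They have norm at most $5\lambda\le\rho$. Every reachable state satisfies $\|x_t-o_t\|\le\lambda$, so the nearest obstacle is the one with the largest $\zeta_{t,j}$.

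Expand the reward. The choice of $o_t$ cancels the cross term between $x_t^w$ and $y_t$. Up to a term that does not depend on the inputs,
$$r_t=\|y_t\|^2-\|y_t\|_Q^2-\|u_{t-1}\|_R^2-2\lambda\,\xi_t\big(3-\max_j\zeta_{t,j}\big)\,e_t^\top y_t .$$
Given $\kappa$, the pair $(\xi_t,\zeta_t)$ is independent of $y_t$. The last term, with its sign, therefore has conditional mean $\kappa\lambda\delta\,e_t^\top y_t$.

**Comparison.** We omit the input-independent terms. Since $\Phi$ is even, the comparator with sign $\kappa$ earns at least
$$\Phi^*+\lambda\delta c_1T-C$$
in expectation.

Now reveal every $\xi_t$ to the controller. The report at step $t$ then amounts to $\zeta_t+sZ$, together with independent noise orthogonal to $e_t$. Hence the laws of all the observations under $\kappa=+1$ and $\kappa=-1$ are within total variation $3/T$. This gives $\mathbb E[\kappa\,e_t^\top y_t]\le3X/T$.

Every admissible input sequence has $\Phi\le\Phi^*$, so the controller earns at most $\Phi^*+3X\lambda\delta$ in expectation. Subtracting, and using $\delta\le2$, bounds the regret averaged over the random instance. Some fixed instance is at least as bad. $\square$

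### A.2 Matching Moments

Let $\mathcal K_n=\{hz: h\in[-1,1],\ z\in\{0,1\}^n\}$, and write $h_+=\max(h,0)$. Call a function $f$ on $\mathcal K_n$ *OR-like* if
$$f(hz)=h_+\,\omega(z),\qquad \omega(0)=0,\qquad \tfrac56\le\omega(z)\le1\ \text{ for }z\ne0 .$$

**Lemma 6.** *Let $f$ be OR-like and $D\ge\sqrt n$. Every polynomial of degree at most $D$ has uniform error at least $c\sqrt n/D$ against $f$ on $\mathcal K_n$, where $c$ is absolute. Consequently, there are probability measures $\nu_\pm$ on $\mathcal K_n$ that agree on all such polynomials and satisfy*
$$\int f\,d\nu_+-\int f\,d\nu_-\ge c\sqrt n/D.$$

*Proof.* Let $m=\lceil\sqrt{n/6}\rceil\le\sqrt n$. By (F1) and linear programming duality, there is $\psi:\{0,1\}^n\to\mathbb R$ with $\sum|\psi|=1$ and $\sum\psi\cdot\mathrm{OR}\ge1/3$ that is orthogonal to all polynomials of degree below $m$. Thus
$$\beta:=\sum_z\psi(z)\omega(z)\ge1/6.$$

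Let $P$ have degree at most $D$ and error $\epsilon$. Put $G(h)=\sum_z\psi(z)P(hz)$. Then $|G(h)-\beta h_+|\le\epsilon$ on $[-1,1]$. Moreover, $h^m$ divides $G$, because $\psi$ annihilates the homogeneous parts of $P$ of degree below $m$.

The function $S(h)=(G(h)+G(-h))/h$ is therefore an odd polynomial. It is divisible by $h^{m'}$, where $m'=\max(1,m-1)\ge m/2$. For $0<|h|\le1$,
$$|S(h)-\beta\,\mathrm{sign}(h)|\le2\epsilon/|h|. \tag{2}$$

Let $L=\max_{[-1,1]}|S|$ and $h_1=m'/(5eD)<1$. By (F2) and $l!\ge(l/e)^l$, for $|h|\le h_1$ we have
$$|S(h)|\le L\sum_{l\ge m'}\frac{(Dh_1)^l}{l!}\le L\sum_{l\ge1}5^{-l}=\frac L4. \tag{3}$$

Suppose $\epsilon\le\beta h_1/8$. Then (2) gives $|S(h)|\le5\beta/4$ for $|h|\ge h_1$. Together with (3), this forces $L\le5\beta/4$. Now (3) gives $|S(h_1)|\le5\beta/16$, whereas (2) gives $S(h_1)\ge3\beta/4$. This contradiction shows that $\epsilon>\beta h_1/8\ge c\sqrt n/D$.

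The function $f$ is continuous on the compact set $\mathcal K_n$. By the Hahn–Banach and Riesz theorems, some signed measure $\Psi$ of total variation norm one annihilates the polynomials of degree at most $D$ and has $\int f\,d\Psi\ge c\sqrt n/D$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Take $\nu_\pm=2\Psi^\pm$. $\square$

The function $\max(0,\theta_1,\dots,\theta_n)$ is OR-like. Fixing one coordinate, taking $n=k-1$ and applying an affine change of variables proves **the lower bound in Theorem 2**.

**Corollary 7.** *Let Assumption 1 hold, $T\ge T_0$ and $D\ge\sqrt n$. Suppose each $\theta\in\mathcal K_n$ is assigned, measurably, a law of scenes such that:*

1. *$f(\theta)=\mathbb E\max_j\zeta_j$ is OR-like;*
2. *the density of $\zeta+sZ$ is within $3/T^2$ in $L^1$, uniformly in $\theta$, of a polynomial in $\theta$ of degree at most $D$ with coefficients in $L^1$.*

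*Then $\mathrm{Reg}^*(T,k)\ge cT\sqrt n/D-C$.*

*Proof.* Mix the scene laws over $\theta\sim\nu_\pm$. The polynomial parts of the two noisy densities coincide, so the mixtures are within total variation $3/T^2$. Apply Lemma 5. $\square$

In both constructions below, one coordinate of the scene is fixed at $0$. Its noisy reading is independent of everything else, so we omit it when checking condition 2.

### A.3 Few Obstacles: Proof of Theorem 3(b)

Let $n=k-1$ and $D=\lceil(8/\varepsilon)\log T/\log\log T\rceil$. For large $T$ we have $D\ge\sqrt n$. Assign to $\theta$ the deterministic scene $(0,\theta_1,\dots,\theta_n)$, which satisfies condition 1.

Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and let $\mathrm{He}_l$ be the probabilists' Hermite polynomials. Their generating function gives
$$\varphi_s(y-h)=\sum_{l\ge0}h^l\phi_l(y),\qquad \phi_l(y)=\frac{\varphi_s(y)\,\mathrm{He}_l(y/s)}{s^l\,l!},\qquad\|\phi_l\|_1\le\frac{s^{-l}}{\sqrt{l!}}. \tag{4}$$
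The norm bound follows from Cauchy–Schwarz and $\mathbb E\,\mathrm{He}_l(Z)^2=l!$.

Apply (4) in the direction of $\theta$, using rotation invariance. The part of the $\mathcal N(\theta,s^2I)$ density that is homogeneous of degree $l$ in $\theta$ has $L^1$ norm at most
$$\frac{(\|\theta\|/s)^l}{\sqrt{l!}}\le\Big(\frac{en}{s^2l}\Big)^{l/2}.$$
Since $n\le(\log T)^{1-\varepsilon}$, we have $en/(s^2l)\le(\log T)^{-\varepsilon/2}$ for all $l>D$ once $T$ is large. The parts of degree above $D$ thus have total norm at most
$$2(\log T)^{-\varepsilon D/4}\le2/T^2.$$
Corollary 7 gives the claim. $\square$

### A.4 Many Obstacles: Proof of Theorem 3(c)

Since $\mathrm{Reg}^*$ is nondecreasing in $k$, part (b) with two obstacles covers every $k$ below any given constant. We may therefore assume that $k$ is large.

**Parameters.** Let $J\ge1$ be the least integer with
$$\sum_{l>J}\frac{(e/s)^l}{\sqrt{l!}}\le\frac1k. \tag{5}$$
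The left side is $\exp(-(\tfrac12+o(1))J\log J)$, so $J=O(\log k/\log\log k)$. Set
$$k'=k-1,\qquad D=\lceil2\log T\rceil,\qquad n=\min\Big\{\Big\lfloor\frac{k'}{2\cdot22^J}\Big\rfloor,\ D^2\Big\}.$$
Because $22^J=k^{o(1)}$, we have $n\ge\min\{k^{1-2\varepsilon},D^2\}$ for large $k$.

**Camouflage.** Let $a_i=-i/J$ for $i=0,\dots,J$, and let $\ell_i$ be the Lagrange basis polynomials for these nodes. For $|h|\le1$,
$$\sum_i|\ell_i(h)|\le\sum_i\frac{2^JJ^J}{i!\,(J-i)!}\le(4e)^J\le11^J .$$
Write $[h]$ for the unit point mass at $h$. For $\theta\in\mathcal K_n$, define
$$\mu_\theta=\frac1{J+1}\sum_{i=0}^J[a_i]+\frac2{k'}\sum_{j=1}^n\Big([\theta_j]-\sum_{i=0}^J\ell_i(\theta_j)[a_i]\Big).$$
This measure has total mass one, since $\sum_i\ell_i=1$. It is nonnegative, since
$$\frac{2n}{k'}\,11^J\le2^{-J}\le\frac1{J+1}. \tag{6}$$
The scene assigned to $\theta$ consists of $0$ and $k'$ independent draws from $\mu_\theta$.

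**Condition 1.** Let $\theta=hz$. All the nodes $a_i$ are nonpositive. If $h\le0$, the maximum of the scene is $0$. If $h>0$, the only positive point in the support is $h$, which has mass $2|z|/k'$, where $|z|$ is the number of ones in $z$. Hence
$$f(hz)=h_+\big(1-(1-2|z|/k')^{k'}\big).$$
For $z\ne0$, the second factor is at least $1-e^{-2}>5/6$. So $f$ is OR-like.

**Condition 2.** Lagrange interpolation reproduces $h^l$ for $l\le J$. By (4), one noisy draw from $\mu_\theta$ therefore has density
$$\gamma_\theta=\gamma_*+\sum_{l>J}b_l(\theta)\,\phi_l,\qquad b_l(\theta)=\frac2{k'}\sum_{j=1}^n\Big(\theta_j^l-\sum_i\ell_i(\theta_j)a_i^l\Big).$$
Here $\gamma_*=\frac1{J+1}\sum_i\varphi_s(\cdot-a_i)$ is a probability density that does not depend on $\theta$. For $l>J$, the polynomial $b_l$ has degree at most $l$. By (6),
$$|b_l(\theta)|\le\frac{2n}{k'}(1+11^J)\le\frac2{J+1}\le1.$$

Expand the product density $\gamma_\theta^{\otimes k'}$. Give $\gamma_*$ index $0$ and $b_l\phi_l$ index $l$. The terms whose indices sum to at most $D$ form a polynomial in $\theta$ of degree at most $D$.

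To bound the remaining terms, multiply each by $e^{(\text{sum of its indices})-D}\ge1$. By (4) and (5), their total $L^1$ norm is at most
$$e^{-D}\Big(1+\sum_{l>J}e^l\|\phi_l\|_1\Big)^{k'}\le e^{-D}(1+1/k)^{k'}\le e^{1-D}\le3/T^2 .$$

Corollary 7 now gives
$$\mathrm{Reg}^*(T,k)\ge cT\min\{1,\,k^{1/2-\varepsilon}/\log T\}-C.$$
The additive constant is absorbed for large $T$. $\square$

## Appendix B: Algorithm Correctness and the Upper Bounds

### B.1 Approximating the Minimum

By reflection it suffices to approximate the maximum. Call a polynomial that maps $[0,1]^k$ into $[0,1]$ a *coin*.

We use the following observation twice. Suppose a finite procedure tosses coins independently, choosing each coin according to the earlier outcomes. Then its expected output is a polynomial in $\theta$. The degree of this polynomial is at most the largest total degree of the coins tossed along a branch. All constants in this subsection are absolute.

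**Lemma 8 (Gap test).** *For $0\le\tau<\tau+\Delta\le1$, there is a coin $Y$ of degree at most $C\sqrt k/\Delta$ such that $Y\le1/50$ if $\max_j\theta_j\le\tau$, and $Y\ge1/11$ if $\max_j\theta_j\ge\tau+\Delta$.*

*Proof.* We follow the recursion of [15]. Apply (F3), with error $1/10$, to a ramp from $1/10$ to $9/10$ over $[\tau,\tau+\Delta]$. This gives a one-variable coin of degree $O(1/\Delta)$ that is at most $1/5$ on $[0,\tau]$ and at least $4/5$ on $[\tau+\Delta,1]$.

A majority of $O(l)$ tosses yields a coin $g_l$ of degree $O(l/\Delta)$ with
$$g_l\le100^{-l}\ \text{ on }[0,\tau],\qquad g_l\ge1-100^{-l}\ \text{ on }[\tau+\Delta,1].$$
Define
$$\alpha_j^{(1)}=\frac{g_1(\theta_j)}k,\qquad a_l=\sum_j\alpha_j^{(l)},\qquad\alpha_j^{(l+1)}=(3-4a_l)^2\,g_{l+1}(\theta_j)\,\alpha_j^{(l)} .$$
The identity $\sin^2 3x=\sin^2x\,(3-4\sin^2x)^2$ shows that $a(3-4a)^2\le1$ on $[0,1]$. By induction, all $\alpha_j^{(l)}$ are nonnegative and $a_l\le1$.

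The degrees satisfy $D_{l+1}\le3D_l+C(l+1)/\Delta$, so $D_l\le C3^l/\Delta$. Let $L=\lceil\log_9k\rceil+1$ and
$$Y=1-\prod_{l=1}^L(1-a_l).$$
This is a coin of degree $O(3^L/\Delta)=O(\sqrt k/\Delta)$.

If all $\theta_j\le\tau$, then $a_1\le1/100$ and $a_{l+1}\le9\cdot100^{-2}a_l$. Thus $Y\le\sum_la_l\le1/50$.

If some $\theta_j\ge\tau+\Delta$, we claim that $\sum_{l\le L}a_l>1/10$. Otherwise,
$$a_L\ge\alpha_j^{(L)}\ge\frac{9^{L-1}}k\Big(1-\sum_l100^{-l}\Big)\Big(1-\frac83\sum_{l\le L}a_l\Big)>0.7,$$
which is a contradiction. Hence $Y\ge1-e^{-1/10}>1/11$. $\square$

*Proof of the upper bound in Theorem 2.* Run a ternary search with $m$ stages, starting from $[0,1]$. At stage $i=0,\dots,m-1$, the current interval has length $(2/3)^i$. Apply Lemma 8 with $[\tau,\tau+\Delta]$ equal to its middle third.

Toss the resulting coin $O(m-i)$ times. Discard the left third if the frequency of heads exceeds $1/20$, and the right third otherwise. If the maximum lies in the current interval, Hoeffding's inequality shows that it is lost with probability at most $2^{-(m-i)}$. After the last stage, output the midpoint.

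If the maximum is first lost at stage $i$, the error is at most $(2/3)^i$. The expected error is therefore at most
$$(2/3)^m+\sum_{i<m}2^{-(m-i)}(2/3)^i\le4\,(2/3)^m .$$
The expected output is a coin of degree at most
$$C\sqrt k\sum_{i<m}(m-i)(3/2)^i\le C\sqrt k\,(3/2)^m .$$
Choose the largest $m$ for which this bound is at most $D$. If there is none, then $D=O(\sqrt k)$ and the constant polynomial $1/2$ suffices. $\square$

### B.2 Bias and Variance of the Estimate

**Lemma 9.** *Let $D\ge2$ and $k\le D^2$. For $\|x\|\le X$ and $\|u\|\le U$, the estimate (1) has bias at most $C\sqrt k/D$ and second moment at most $D^{CD}$.*

*Proof.* The coordinates of $Z+\mathrm iZ'$ are independent and rotation invariant in $\mathbb C$. Every nonconstant monomial in them therefore has mean zero, and
$$\mathbb E\,F_x\big(p+\sigma(Z+\mathrm iZ')\big)=F_x(p).$$
The estimate (1) is real, since $Z'$ is symmetric. The bias bound now follows from Theorem 2.

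The polynomial $F_x$ has degree at most $2D$ in $d\le kd_x$ variables, and it is bounded by $\Lambda$ on $[-\rho,\rho]^d$. Expand it in products of Chebyshev polynomials scaled to this cube. There are at most $(d+1)^{2D}$ terms, and each coefficient is at most $2^{2D}\Lambda$ in absolute value.

The Chebyshev polynomial of degree $l$ has modulus at most $(1+2|z|)^l$ at $z\in\mathbb C$. So, for complex $z$,
$$|F_x(z)|\le\Lambda\,(2d+2)^{2D}\big(1+2\|z\|_\infty/\rho\big)^{2D}.$$
For $z=p+\sigma(Z+\mathrm iZ')$, Gaussian moment bounds give
$$\mathbb E\big(1+2\|z\|_\infty/\rho\big)^{4D}\le d\,(CD)^{2D}.$$
Jensen's inequality and $d\le d_xD^2$ complete the proof. $\square$

### B.3 From Estimates to Regret

**Lemma 10.** *Suppose the reward estimates have bias at most $\beta$ and second moment at most $V^2$, where $V\ge1$. With $\eta=V^{-1}\sqrt{(\log N)/T}$, Algorithm 1 has regret at most*
$$C\big(\beta T+V\sqrt{T\log N}\big)$$
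*against its $N\ge2$ policies.*

*Proof.* Clipping adds at most $\eta V^2$ to the bias and does not increase the second moment. Since $|\eta\hat r_t(i)|\le1$, the inequality $e^y\le1+y+y^2$ gives the usual bound for exponential weights: for every $i$,
$$\sum_t\hat r_t(i)-\sum_t\langle q_t,\hat r_t\rangle\le\frac{\log N}\eta+\eta\sum_t\langle q_t,\hat r_t^{\,2}\rangle .$$
The simulated pairs $(x_t^i,u_{t-1}^i)$ depend only on the disturbances, and $q_t$ is independent of the report at step $t$. Also, $I_t$ has law $q_t$ given the reports.

Taking expectations, the true rewards at the pairs $(x_t^{I_t},u_{t-1}^{I_t})$ fall short of those of any fixed policy by at most
$$2\beta T+4V\sqrt{T\log N}.$$

It remains to compare $x_t^{I_t}$ with the actual state. Using $|e^y-1|\le2|y|$ on $[-1,1]$, we have
$$\mathrm{TV}(q_t,q_{t+1})\le2\eta\,\langle q_t,|\hat r_t|\rangle.$$
The expected number of switches is thus at most $2\eta VT=2\sqrt{T\log N}$. Moreover,
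$$\|x_t-x_t^{I_t}\|\le2U\|B\|\sum_{t'\le t}\|A^{t-t'}\|\,\mathbf 1[I_{t'}\ne I_t].$$
When this is summed over $t$, each switch contributes at most $2U\|B\|\sum_ii\|A^i\|\le C$. The reward is $C$-Lipschitz in the state on the reachable set, uniformly in the number of obstacles. This proves the lemma. $\square$

### B.4 Completing the Bounds

The class $\Pi$ is a ball in a normed space of dimension $d_u(1+Hd_x)$. It therefore has a $(U/T)$-net with $\log N\le CH\log T$. Replacing a policy by its nearest net point changes each input by at most $U/T$, and the total reward by at most $C$.

*Proof of Theorem 3(a).* Let $D=\lfloor c_2\log T/\log\log T\rfloor$, with $c_2$ small enough that Lemma 9 gives $V\le T^{1/8}$. If $k>D^2$, the claim follows from the trivial bound $CT$. Otherwise, Lemmas 9 and 10, together with $H\le\sqrt T$, give
$$\mathrm{Reg}^*(T,k)\le C\,\frac{T\sqrt k}D+C\,T^{7/8}\sqrt{\log T}\le C\,T\,\frac{\sqrt k\,\log\log T}{\log T}.\qquad\square$$

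*Proof of Proposition 4.* If $\sigma=0$, use the exact reward in place of (1). If $k=1$, the first term of (1) equals $\|x-\hat p\|^2-d_x\sigma^2$, which is unbiased and has bounded second moment. In both cases Lemma 10 applies with $\beta=0$ and $V\le C$. $\square$
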